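# Confidence Intervals on Hypergraphs: Sharp Stability and Exact Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised learning on a directed hypergraph, the confidence interval of a vertex is its range over all minimizers of a convex program. Zhang, Hu, Tang and Chan proved that every convex combination of the vectors of lower and upper endpoints is itself a minimizer. We strengthen this theorem in two directions.

First, we allow uncertain edge weights. Changing the weights from $w$ to $w'$ moves every endpoint by at most $2^{-1/3}\|\ln w-\ln w'\|_3$, whatever the hypergraph. Both the constant and the exponent 3 are best possible. For uniform relative errors on $N$ edges with weight ratio $W$, the worst-case amplification is $\Theta(\min\{N^{1/3},\sqrt{\ln(NW)}\})$.

Second, we allow arbitrary convex edge potentials. We give a necessary and sufficient condition for a prescribed convex combination of the endpoint vectors to be optimal in every instance.

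## 1. Introduction

A hypergraph records similarity among groups of examples, and the weight of an edge says how much that similarity should count. In semi-supervised learning, a few vertices carry labels in $\{-1,+1\}$, and the remaining labels are inferred by minimizing a potential. The potential of (Hein et al., 2013), in the directed form of (Zhang et al., 2017), is

$$\Phi_w(f)=\frac12\sum_{e\in E}w_e\Big(\big[\max_{u\in \mathsf T_e}f_u-\min_{v\in \mathsf H_e}f_v\big]^+\Big)^2 .$$

It can have many minimizers, and the values they take at a vertex $u$ form its *confidence interval* $[m_u,M_u]$. The main structural result of (Zhang et al., 2017, Lemma 3.1) is that

$$\lambda\vec m+(1-\lambda)\vec M\ \text{ is a minimizer for every }\lambda\in[0,1]. \tag{1}$$

This justifies predicting from the midpoints of the intervals.

Later work treats several classes (Zhang et al., 2020) and describes which coordinates of a minimizer are unique for other exponents (Shi & Burger, 2024). Solvers have also been developed for submodular potentials (Fujii et al., 2018; Li et al., 2020), and undirected hypergraph Laplacian systems can now be solved in almost-linear time (Yoshida, 2026).

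**Uncertain Weights.** Statement (1) treats the weights as exact, although they are usually estimated. For normal graphs there are two standard ways to control the resulting error. Counting spanning forests gives bounds linear in the number of vertices, as in the entrywise theory of Markov chains (O'Cinneide, 1993). Comparing energies gives bounds that depend on effective resistances. Recent estimates of both kinds appear in (Guha, 2026, Section 7.4). On a hypergraph there is a further difficulty: the vertices that attain the maximum and minimum in an edge change with the weights.

**Example.** Let $a$ have label $+1$, let $c$ have label $-1$, and let $x,y$ be unlabeled. Give the undirected edges $\{a,x\}$ and $\{x,y,c\}$ weights $e^s$ and $e^{-s}$. The minimizers have $f_x=\tanh s$ and $f_y\in[-1,\tanh s]$. Near $s=0$, endpoints therefore move at $2^{-1/3}$ times the $\ell_3$-speed of the log-weights. We show that no hypergraph of any size is more sensitive than this one.

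The form of the potential also matters in (1). For the single dissimilarity term $(f_x+f_y)^2$ of (Goldberg et al., 2007), both intervals are $[-1,1]$, and only $\lambda=\frac12$ gives a minimizer.

**Our Contributions.** Our results are theoretical and are organized as follows.

**1. Sharp Stability.** In Section 3 we let the intervals range over all minimizers for all weights $w'$ with $\|\ln w'-\ln w\|_3\le\varepsilon$. Every convex combination of the resulting endpoint vectors is within $2^{-1/3}\varepsilon$, in each coordinate, of a minimizer for $w$. The case $\varepsilon=0$ is (1). For every $p>3$, we determine the order of the worst-case loss when $\ell_3$ is replaced by $\ell_p$. To our knowledge, the $\ell_3$ bound is new even for normal graphs.

**2. Recovery from Inexact Solutions.** The recovery proof of (Zhang et al., 2017) starts from an exact minimizer. In Section 3.5 we give an error guarantee that starts from any feasible vector.

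**3. Exact Scope.** In Section 4 we characterize, for each $\lambda$, the convex potentials for which (1) holds in the presence of convex vertex losses. The set of valid $\lambda$ is always $\emptyset$, $\{0\}$, $\{1\}$, $\{\frac12\}$, $[0,\frac1k]$ or $[1-\frac1k,1]$ for an integer $k\ge1$, and all these sets occur.

## 2. Preliminaries

A directed hypergraph has $n$ vertices $V$ and edges $E$. Each edge $e$ has a nonempty tail $\mathsf T_e\subseteq V$, a nonempty head $\mathsf H_e\subseteq V$ and a weight $w_e>0$. A set $L\subseteq V$ has labels $f_L^*\in\{-1,+1\}^L$. A vector $f\in[-1,1]^V$ is *feasible* if $f_L=f_L^*$. Write $[x]^+=\max\{x,0\}$ and

$$d_e(f):=\big[\max_{u\in \mathsf T_e}f_u-\min_{v\in \mathsf H_e}f_v\big]^+ .$$

For a fixed exponent $r>1$, let $\mathsf{OPT}(w)$ be the set of solutions of

$$\min\ \Phi_w(f):=\frac1r\sum_{e\in E}w_e\,d_e(f)^r\quad\text{over feasible } f. \tag{CP1}$$

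The *weight ratio* of $w$ is $\max_e w_e/\min_e w_e$. For $p\in[1,\infty]$, we measure a change of weights by

$$D_p(w,w'):=\|\ln w-\ln w'\|_p .$$

**Special Cases.** The program of (Zhang et al., 2017) has $r=2$. An undirected edge has $\mathsf T_e=\mathsf H_e$, and a *normal graph* has only undirected edges of size two. As those authors observe, soft label constraints can be encoded by additional edges, so our bounds also cover errors in their weights.

**Challenges Ahead.** Two obstacles arise.

- The endpoints are not smooth functions of $w$. We show that they are continuous and are pieced together from solutions on finitely many normal graphs.
- On a normal graph, we need an estimate that is independent of its size and weights. We obtain one by following a probability distribution across the level sets of a Green function.

## 3. Confidence Intervals under Uncertain Weights

**Definition 3.1 (Robust Confidence Vectors).** Let $\vec m(w)$ and $\vec M(w)$ be the coordinatewise minimum and maximum of $\mathsf{OPT}(w)$. Given $p$ and $\varepsilon\ge0$, let $\vec m^{\varepsilon}$ and $\vec M^{\varepsilon}$ be the coordinatewise infimum and supremum of

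$$\bigcup_{w':\,D_p(w,w')\le\varepsilon}\mathsf{OPT}(w').$$

We also put

$$\operatorname{shift}(w,w'):=\max\big\{\|\vec m(w)-\vec m(w')\|_\infty,\ \|\vec M(w)-\vec M(w')\|_\infty\big\}.$$

**Theorem 3.1 (Stability of Confidence Vectors).** *The following hold for every labeled directed hypergraph.*

*(a) Let $r>1$, $p\in[1,\infty]$ and*

$$\kappa:=\frac{2^{-1/3}}{r-1}\,|E|^{[1/3-1/p]^+}.$$

*Then $\operatorname{shift}(w,w')\le\kappa\, D_p(w,w')$ for all $w,w'$. Moreover, for all $\lambda\in[0,1]$ and $\varepsilon\ge0$, the vector $\lambda\vec m(w)+(1-\lambda)\vec M(w)$ belongs to $\mathsf{OPT}(w)$ and is within $\ell_\infty$-distance $\kappa\varepsilon$ of $\lambda\vec m^\varepsilon+(1-\lambda)\vec M^\varepsilon$.*

*(b) If $r=2$ and both $w$ and $w'$ have weight ratio at most $W$, then*

$$\operatorname{shift}(w,w')\le\min\Big\{(|E|/2)^{1/3},\ \sqrt{2+\ln(|E|^2W)}\Big\}\,D_\infty(w,w').$$

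**Theorem 3.2 (Sharpness).** *For $p=3$ and every $r>1$, the constant $\kappa$ cannot be decreased. For $r=2$, there is an absolute constant $c>0$ such that the following hold for all $N\ge128$, already on simple normal graphs with at most $N$ edges.*

*(a) For every $p\in(3,\infty]$, some instance and some $w\ne w'$ satisfy*

$$\operatorname{shift}(w,w')\ge c\,N^{1/3-1/p}D_p(w,w').$$

*(b) For every $W\ge2$, some instance and some $w\ne w'$ of weight ratio at most $W$ satisfy*

$$\operatorname{shift}(w,w')\ge c\min\big\{N^{1/3},\sqrt{\ln(NW)}\big\}D_\infty(w,w').$$

**Prediction with Uncertain Weights.** Let $r=2$. The rule of (Zhang et al., 2017) compares each midpoint with the average midpoint of the unlabeled vertices. By Theorem 3.1, a prediction with margin greater than $2\kappa\varepsilon$ is the same for all weights within distance $\varepsilon$. The three UCI hypergraphs in that paper have up to 37,877 vertices but at most 123 edges. On them, changing each weight by a factor of at most $1.01$ moves every endpoint by less than $0.04$.

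For independent errors, the dependence on $|E|$ disappears. Suppose $w'_e=w_e\exp(\sigma Z_e)$ with independent standard Gaussians $Z_e$. Each endpoint $X$ is then a $\sigma$-Lipschitz function of $Z$ in the Euclidean norm. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives $\Pr(|X-\mathbb EX|\ge t)\le2e^{-t^2/(2\sigma^2)}$.

### 3.1. Properties of Confidence Vectors

We first express the confidence vectors through shortest paths. This applies the extension formula of (McShane, 1934) to a version of the hyperedge gadget of (Lawler, 1973).

For $d\in\mathbb R_{\ge0}^E$, form a digraph on $V\cup E$. It has an arc $u\to e$ of length $d_e$ for each $u\in\mathsf T_e$, and an arc $e\to v$ of length $0$ for each $v\in\mathsf H_e$. Let $\operatorname{dist}_d$ be its distance function, possibly infinite, and define

$$M[d]_u:=\min\Big\{1,\min_{v\in L}\big(f_v^*+\operatorname{dist}_d(u,v)\big)\Big\},\qquad
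m[d]_u:=\max\Big\{-1,\max_{v\in L}\big(f_v^*-\operatorname{dist}_d(v,u)\big)\Big\}.$$

**Lemma 3.1 (Envelopes).** *If the set $\mathcal P(d):=\{f\text{ feasible}:d(f)\le d\}$ is nonempty, then $m[d]$ and $M[d]$ are its least and greatest elements. The maps $d\mapsto m[d]$ and $d\mapsto M[d]$ are 1-Lipschitz from $\ell_1$ to $\ell_\infty$.*

**Proof:** Every $f\in\mathcal P(d)$ satisfies $f_u-f_v\le\operatorname{dist}_d(u,v)$, so $f\le M[d]$. In particular, $M[d]\ge-1$. For $u\in L$ we get $f_u^*\le M[d]_u\le f_u^*$, so $M[d]$ is feasible.

The triangle inequality gives $M[d]_u\le d_e+M[d]_v$ for $u\in\mathsf T_e$ and $v\in\mathsf H_e$. Hence $M[d]\in\mathcal P(d)$. The argument for $m[d]$ is symmetric.

A simple path visits each node $e$ at most once. Replacing $d$ by $d'$ therefore changes each finite distance by at most $\|d-d'\|_1$. ∎

**Lemma 3.2 (Continuity).** *The vectors $\vec m(w)$ and $\vec M(w)$ belong to $\mathsf{OPT}(w)$ and depend continuously on $w$.*

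**Proof:** The set $\mathcal D:=\{d:d\ge d(f)\text{ for some feasible }f\}$ is closed, convex and independent of $w$. The function $\sum_ew_ed_e^r$ is strictly convex and increasing on $\mathbb R_{\ge0}^E$. It therefore has a unique minimizer $d^*(w)$ on $\mathcal D$. This minimizer lies in $[0,2]^E$, and $\mathsf{OPT}(w)=\mathcal P(d^*(w))$.

If $w^{(j)}\to w$, then every limit point of $d^*(w^{(j)})$ is a minimizer for $w$. Thus $d^*$ is continuous, and Lemma 3.1 gives both claims. ∎

### 3.2. Influence of the Weights in a Normal Graph

Consider a finite multigraph with conductances $c_e>0$ and two terminals, in which every node is connected to a terminal. Write

$$(\mathcal Lh)(x)=\sum_{e=xy}c_e(h_x-h_y).$$

Let $h$ equal $+1$ and $-1$ at the two terminals and satisfy $\mathcal Lh=0$ elsewhere.

Fix a nonterminal node $v$. Its Green function $g$ vanishes at the terminals, has $(\mathcal Lg)(v)=1$, and has $\mathcal Lg=0$ at all other nonterminal nodes. The maximum principle gives $|h|\le1$ and $0\le g\le g_v$.

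Orient each edge $e=(x,y)$ so that $g_x\ge g_y$, and put

$$I_e:=c_e(g_x-g_y)\ge0,\qquad \delta_e:=h_x-h_y,\qquad J_e:=c_e\delta_e .$$

We will see that $I_e|\delta_e|$ is the influence of $\ln c_e$ on $h_v$.

Call $t\in(0,g_v)$ *regular* if it is not a value of $g$. For such $t$, let $U_t=\{x:g_x>t\}$, and let $C_t$ be the set of edges leaving $U_t$. The set $U_t$ contains $v$ and no terminal. Summing $\mathcal Lg$ and $\mathcal Lh$ over it gives

$$\sum_{e\in C_t}I_e=1,\qquad\sum_{e\in C_t}J_e=0. \tag{2}$$

The first inequality below is the classical square-function estimate. The second is the main new ingredient.

**Lemma 3.3 (Two Cubic Inequalities).**

*(a) $\displaystyle\sum_eI_e\delta_e^2\le\sum_{e=(x,y)}c_e(g_x+g_y)\delta_e^2\le1$.*

*(b) $\displaystyle\sum_eI_e^2|\delta_e|\le\frac12$.*

**Proof:** (a) The first inequality holds term by term. The function $1-h^2$ vanishes at the terminals. Its Laplacian at a nonterminal node $x$ is $\sum_{e\ni x}c_e\delta_e^2$, because $h$ is harmonic there. By the symmetry of $\mathcal L$,

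$$\sum_ec_e(g_x+g_y)\delta_e^2=\langle g,\mathcal L(1-h^2)\rangle=\langle\mathcal Lg,1-h^2\rangle=1-h_v^2\le1 .$$

(b) For regular $t$ and $e=(x,y)\in C_t$, interpolate $h$ at the point of $e$ where $g=t$:

$$z_e(t):=h_y+\delta_e\frac{t-g_y}{g_x-g_y},\qquad z_e'(t)=\frac{J_e}{I_e}.$$

By (2), placing mass $I_e$ at $z_e(t)$ for each $e\in C_t$ defines a probability distribution on $[-1,1]$. Consider its mean absolute difference

$$Q(t):=\sum_{e,e'\in C_t}I_eI_{e'}\,|z_e(t)-z_{e'}(t)| .$$

Since $|a-b|\le1-ab$ on $[-1,1]^2$, we have $0\le Q\le1$.

*Continuity.* Suppose $t$ decreases through a value $t_0\in(0,g_v)$ of $g$, and let $g_x=t_0$. The edges entering $x$ bring their mass to the point $h_x$, and the edges leaving $x$ start from that point. The two masses are equal because $(\mathcal Lg)(x)=0$. Hence $Q$ extends to a continuous, piecewise linear function on $(0,g_v)$.

*Partial sums are nonnegative.* Fix a regular $t$. For real $\theta$, define

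$$S_<(\theta):=\sum_{e\in C_t:\,z_e<\theta}J_e,\qquad S_\le(\theta):=\sum_{e\in C_t:\,z_e\le\theta}J_e .$$

Sum $\mathcal Lh=0$ over $A=\{x\in U_t:h_x<\theta\}$. The edges from $A$ to $U_t\setminus A$ contribute negatively, so

$$\sum_{e=(x,y)\in C_t:\,h_x<\theta}J_e\ge0.$$

To turn this sum into $S_<(\theta)$, we remove the edges with $h_x<\theta\le z_e$ and add those with $z_e<\theta\le h_x$. The former have $J_e<0$ and the latter have $J_e>0$. Thus $S_<(\theta)\ge0$ for every $\theta$. Taking limits from the right gives $S_\le(\theta)\ge0$.

*Rate of decrease.* For all but finitely many $t$, any two functions $z_e,z_{e'}$ that agree at $t$ have the same slope. At such a regular $t$, with $\operatorname{sgn}0=0$,

$$Q'(t)=2\sum_{e\in C_t}I_e\sum_{e'\in C_t}\operatorname{sgn}(z_{e'}-z_e)J_{e'}
=-2\sum_{e\in C_t}I_e\big(S_\le(z_e)+S_<(z_e)\big),$$

where the last step uses (2). All edges $e'$ with $z_{e'}=z_e$ have the same slope, so their values $J_{e'}$ have the same sign. Therefore

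$$S_\le(z_e)+S_<(z_e)\ge|S_\le(z_e)-S_<(z_e)|\ge|J_e| .$$

Each edge belongs to $C_t$ for a range of $t$ of length $g_x-g_y$. Integrating gives

$$1\ge\int_0^{g_v}-Q'(t)\,dt\ge2\sum_eI_e|J_e|(g_x-g_y)=2\sum_eI_e^2|\delta_e| .\qquad∎$$

Part (b) of the next lemma uses the square function in the manner of the perturbation theory of elliptic measure (Fefferman et al., 1991).

**Lemma 3.4 (Total Influence).**

*(a) $\big(\sum_e(I_e|\delta_e|)^{3/2}\big)^{2/3}\le2^{-1/3}$.*

*(b) If there are at most $N$ edges and the conductances have ratio at most $W$, then $\sum_eI_e|\delta_e|\le\sqrt{2+\ln(N^2W)}$.*

**Proof:** We have $(I_e|\delta_e|)^{3/2}=(I_e\delta_e^2)^{1/2}(I_e^2|\delta_e|)^{1/2}$. Part (a) follows from Cauchy–Schwarz and Lemma 3.3.

For (b), Cauchy–Schwarz and Lemma 3.3(a) give

$$\Big(\sum_eI_e|\delta_e|\Big)^2\le\sum_{e:\,I_e>0}I_e\frac{g_x-g_y}{g_x+g_y}.$$

Let $\tau=1/\sum_ec_e$. By (2), we have $g_v\ge\tau$, and $I_e\le1$ for every $e$. Summing the drops $I_e/c_e$ along a simple path from $v$ to a terminal gives $g_v\le N/\min_ec_e$. Thus $g_v/\tau\le N^2W$.

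The edges with $g_x\le\tau$ contribute at most $\sum_ec_e\tau=1$. By (2), the others contribute at most

$$\sum_eI_e\int_{g_y}^{g_x}\frac{dt}{\max\{t,\tau\}}=\int_0^{g_v}\frac{dt}{\max\{t,\tau\}}=1+\ln\frac{g_v}{\tau}.\qquad∎$$

### 3.3. From Normal Graphs to Hypergraphs

Fix $w,w'$. Put $\xi=\ln w'-\ln w$ and $w_e(s)=w_e\exp(s\xi_e)$ for $s\in[0,1]$. For Theorem 3.1(a), let

$$K=\frac{2^{-1/3}}{r-1}\|\xi\|_3 .$$

For the logarithmic bound in Theorem 3.1(b), let $K=\sqrt{2+\ln(|E|^2W)}\,\|\xi\|_\infty$ instead. In that case every $w(s)$ has weight ratio at most $W$.

The *pattern* of a feasible vector $f$ is the ordering, with ties, of the numbers $(f_u)_{u\in V}$, $+1$ and $-1$. There are finitely many patterns.

**Lemma 3.5 (Motion within a Pattern).** *Suppose $s_j\to s$, $s_j\neq s$, and every $\vec M(w(s_j))$ has the same pattern as $\vec M(w(s))$. Then, for every $u\in V$,*

$$\limsup_j\frac{|M_u(w(s_j))-M_u(w(s))|}{|s_j-s|}\le K .$$

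*The same holds for $\vec m$.*

**Proof:** Form a multigraph whose nodes are the classes of tied values in the pattern. The classes of $+1$ and $-1$ are the terminals. For each hyperedge with $d_e>0$, join the class of its tail maximum to the class of its head minimum.

Any vector with this pattern is feasible. If $h$ lists its values on the classes, its potential under $w(s)$ is

$$\frac1r\sum_{e=xy}w_e(s)|h_x-h_y|^r. \tag{3}$$

Let $h$ correspond to $\vec M(w(s))$. Small changes of the nonterminal values preserve the pattern, so $h$ is a critical point of (3). Equivalently, $h$ is harmonic at the nonterminal nodes for the conductances

$$c_e=w_e(s)|h_x-h_y|^{r-2}.$$

These are positive and finite because adjacent classes have distinct values.

Every nonterminal node has an incident edge. Otherwise its value could be raised without changing the potential, contrary to the maximality of $\vec M$. (For $\vec m$, lower it instead.) By harmonicity, the node then has a neighbor of larger value, so it is connected to a terminal. Hence (3) is strictly convex in the nonterminal values and has only one critical point, for any positive weights.

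The Hessian of (3) at $h$ is $(r-1)\mathcal L$ restricted to the nonterminal nodes, which is nonsingular. By the implicit function theorem, the critical point is differentiable at $s$. Its derivative $\dot h$ vanishes at the terminals and satisfies

$$(r-1)(\mathcal L\dot h)(x)=-\sum_{e=xy}\xi_ec_e(h_x-h_y)$$

at every other node. Pairing this equation with the Green function of a nonterminal node $v$ gives

$$\dot h_v=-\frac1{r-1}\sum_e\xi_eI_e\delta_e .$$

Hölder's inequality and Lemma 3.4 yield $|\dot h_v|\le K$. Finally, $\vec M(w(s_j))$ has the same pattern, so it is the critical point for the weights $w(s_j)$ on the same multigraph. The claim follows. ∎

**Proof of Theorem 3.1:** Fix $u$ and put $\varphi(s)=M_u(w(s))$, which is continuous by Lemma 3.2. Suppose that $\varphi(1)-\varphi(0)>K'>K$.

For each $c$ strictly between $\varphi(0)$ and $\varphi(1)-K'$, let $s_c<1$ be the largest solution of $\varphi(s)-K's=c$. Then

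$$\varphi(s)-\varphi(s_c)>K'(s-s_c)\quad\text{for all }s\in(s_c,1]. \tag{4}$$

The points $s_c$ are distinct, so uncountably many of them give the same pattern. A set of reals has only countably many points that are isolated from the right. Hence some $s_c$ is a limit from the right of points with the same pattern, and (4) contradicts Lemma 3.5.

Exchanging $w$ and $w'$, and repeating the argument for $\vec m$, gives $\operatorname{shift}(w,w')\le K$. Together with $\|\xi\|_3\le|E|^{[1/3-1/p]^+}\|\xi\|_p$, this proves all the stated bounds on the shift.

It follows that $\vec m^\varepsilon$ and $\vec M^\varepsilon$ are within $\kappa\varepsilon$ of $\vec m(w)$ and $\vec M(w)$, respectively. The convex combinations of the latter two vectors are optimal by Lemma 3.2 and convexity. ∎

### 3.4. Matching Lower Bounds

Our construction accumulates a small bias over many layers. This mechanism is familiar from singular elliptic measures (Caffarelli et al., 1981) and the sensitivity of mixing times (Ding & Peres, 2013). The graph is a reversible analogue of a counting program for the coin problem. The exponent $1/3$ also occurs in that problem (Braverman et al., 2021), and the analogy guided our search for Lemma 3.3(b).

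**Lemma 3.6 (A Sensitive Cylinder).** *Let $r=2$. For every integer $\ell\ge1$, there is a labeled simple graph with $32\ell^3$ edges, weights $w$ of ratio $2^{\ell^2-1}$, and signs $\xi\in\{-1,+1\}^E$ with the following property. The unique minimizer $h(s)$ for the weights $w_e\exp(s\xi_e)$ satisfies $\|h'(0)\|_\infty>\ell/8$.*

*The same conclusion holds for a simple graph with unit weights $w$ and at most $64\ell\,2^{\ell^2}$ edges.*

**Proof:** Put $k=\ell^2$, $q=16\ell$ and $\theta=2\pi/q$. The vertices are the pairs $(j,a)$ with $0\le j\le k$ and $a\in\mathbb Z_q$. For $1\le j\le k$ and $b=\pm1$, join $(j-1,a)$ to $(j,a+b)$ with weight $2^{j-1}e^{bs}$. Label $(k,a)$ by $+1$ if $\cos\theta a\ge0$, and by $-1$ otherwise. The minimizer is the harmonic extension of the labels.

Let $\hat h_j=\frac1q\sum_ah_{(j,a)}e^{-\mathrm i\theta a}$. The coefficient $\hat h_k$ does not depend on $s$, and

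$$|\hat h_k|\ge\frac1q\sum_a|\cos\theta a|\ge\frac1q\sum_a\cos^2\theta a=\frac12 .$$

With $\alpha=\cos\theta+\mathrm i\tanh s\,\sin\theta$, harmonicity gives

$$\hat h_0=\alpha\hat h_1,\qquad \hat h_j=\tfrac23\alpha\hat h_{j+1}+\tfrac13\bar\alpha\hat h_{j-1}\quad(0<j<k).$$

Consider the walk that starts at $0$, always steps up from $0$, and elsewhere steps up with probability $\frac23$ and down with probability $\frac13$. Let $T$ be its hitting time of $k$. The drift is at least $\frac13$, so $\mathbb ET\le3k$.

Write $\alpha=|\alpha|e^{\mathrm i\omega(s)}$. By time $T$, the walk has made exactly $k$ more steps up than down. Iterating the recurrence therefore gives

$$\hat h_0=\hat h_k\,e^{\mathrm ik\omega(s)}\,\mathbb E|\alpha|^T .$$

At $s=0$ we have $|\alpha|=\cos\theta$ and $\omega'(0)=\tan\theta$. Jensen's and Bernoulli's inequalities give

$$\mathbb E(\cos\theta)^T\ge(\cos\theta)^{3k}\ge1-\frac{3k\theta^2}2=1-\frac{3\pi^2}{128}>\frac34 .$$

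The speed of a complex number is at least its modulus times its angular speed. Hence

$$|\hat h_0'(0)|\ge\frac12\cdot\frac34\cdot k\tan\theta\ge\frac{3\pi\ell}{64}>\frac\ell8 .$$

Some vertex in layer $0$ has a derivative at least this large in absolute value.

For the second graph, replace each edge of weight $2^{j-1}e^{bs}$ by $2^{j-1}$ internally disjoint paths of two edges, each edge of weight $e^{bs}$. This halves the effective conductance of every original edge, so the values at the original vertices do not change. The number of edges is $4q(2^k-1)$. ∎

**Proof of Theorem 3.2:** With exponent $r$, the example in Section 1 has $f_x=\tanh(s/(r-1))$, while $D_3(w(0),w(s))=2^{1/3}|s|$. Letting $s\to0$ proves the first claim.

For the other claims, apply Lemma 3.6 and compare $s=0$ with a sufficiently small $s>0$.

For (a), use the first graph with $\ell=\lfloor(N/32)^{1/3}\rfloor$, and note that $\|\xi\|_p\le N^{1/p}$.

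For (b) with $W\ge N$, use the first graph with $\ell=\lfloor\min\{(N/32)^{1/3},\sqrt{\log_2W}\}\rfloor$. Here $\ln(NW)\le2\ln W$. For (b) with $W<N$, use the second graph with the largest $\ell$ such that $64\ell\,2^{\ell^2}\le N$. Then $\ell=\Omega(\sqrt{\ln N})=\Omega(\sqrt{\ln(NW)})$. In both cases the weight ratio at $s=0$ is at most $W/2$, so it is at most $W$ for small $s$. ∎

### 3.5. Computing the Confidence Intervals

Lemma 3.1 also controls the error caused by stopping a solver early. As in the primal recovery of (Yoshida, 2026), we keep one number per edge and never decide which edges are active.

**Lemma 3.7 (Recovery from an Inexact Solution).** *Let $r=2$, let $f$ be feasible with $\Phi_w(f)\le\min\Phi_w+\gamma$, and put $d=d(f)$. Two runs of Dijkstra's algorithm compute $m[d]$ and $M[d]$. Every convex combination of these vectors is feasible and has potential at most $\Phi_w(f)$. Moreover,*

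$$\|m[d]-\vec m(w)\|_\infty,\ \|M[d]-\vec M(w)\|_\infty\le\Big(2\gamma\sum_e\frac1{w_e}\Big)^{1/2}.$$

**Proof:** The first two claims follow from the definitions and Lemma 3.1. The optimality of $d^*=d^*(w)$ on the convex set $\mathcal D$ gives $\sum_ew_ed_e^*(d_e-d_e^*)\ge0$. Hence $\frac12\sum_ew_e(d_e-d_e^*)^2\le\gamma$. Cauchy–Schwarz bounds $\|d-d^*\|_1$ by the stated quantity, and Lemma 3.1 applies. ∎

## 4. Confidence Intervals for General Potentials

We now ask which potentials satisfy (1). A *potential of arity $k$* is a convex function $\psi$ on an open convex set containing $[-1,1]^k$. For a family $\Gamma$ of potentials, a *$\Gamma$-instance* is a program

$$\min\ \sum_{e\in E}w_e\psi_e(f_e)+\sum_{u\in V}\ell_u(f_u)\quad\text{over feasible }f. \tag{CP2}$$

Each edge $e$ is a tuple of distinct vertices, $f_e$ is the restriction of $f$ to that tuple, and $\psi_e\in\Gamma$. The losses $\ell_u:\mathbb R\to\mathbb R$ are arbitrary convex functions. Confidence vectors are defined as before.

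Let $\Lambda(\Gamma)$ be the set of $\lambda\in[0,1]$ for which $\lambda\vec m+(1-\lambda)\vec M$ is optimal in every $\Gamma$-instance.

**Definition 4.1 (Faces and Admissible Inequalities).** A *face* of $\psi$ is a set of the form

$$\arg\min_{x\in[-1,1]^k}\big(\psi(x)-y\cdot x\big),\qquad y\in\mathbb R^k .$$

An inequality $a\cdot x\le b$ has *type* $(\alpha,\beta)$ if $a$ has $\alpha$ positive and $\beta$ negative entries. It is *$\lambda$-admissible* if

$$(1-\lambda)\alpha+\lambda\beta\le1 .$$

**Theorem 4.1 (Classification).** *We have $\lambda\in\Lambda(\Gamma)$ if and only if every face of every $\psi\in\Gamma$ is the solution set of a possibly infinite system of $\lambda$-admissible inequalities. The sets that occur as $\Lambda(\Gamma)$ are exactly*

$$\emptyset,\quad\{0\},\quad\{1\},\quad\{\tfrac12\},\quad[0,\tfrac1k],\quad[1-\tfrac1k,1]\qquad(k=1,2,\dots).$$

For polyhedra, the cases $\lambda\in\{0,1\}$ correspond to the theory of least elements and semilattices (Cottle & Veinott, 1972; Veinott, 1989). The fact that a two-variable system contains the center of its bounding box goes back, to our knowledge, to (Cohen & Megiddo, 1994). Related median-closed constraints are studied in (Bodirsky & Mamino, 2018). Theorem 4.1 gives both directions for every $\lambda$ and does not assume polyhedral faces.

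### 4.1. Admissible Inequalities

The *$\lambda$-point* of a nonempty compact set is $\lambda\vec m+(1-\lambda)\vec M$, where $\vec m$ and $\vec M$ are its coordinatewise minimum and maximum.

**Lemma 4.1 (Sufficiency).** *A $\lambda$-admissible inequality that holds on a nonempty compact set also holds at its $\lambda$-point.*

**Proof:** Let the inequality be $a\cdot x\le b$, and let $b_0\le b$ be the minimum of $a\cdot x$ on the box $[\vec m,\vec M]$. Both endpoints of each coordinate range are attained in the set. Hence $|a_i|(M_i-m_i)\le b-b_0$ for every $i$. At the $\lambda$-point, the left side of the inequality equals

$$b_0+(1-\lambda)\sum_{a_i>0}|a_i|(M_i-m_i)+\lambda\sum_{a_i<0}|a_i|(M_i-m_i).$$

This is at most $b_0+((1-\lambda)\alpha+\lambda\beta)(b-b_0)\le b$. ∎

A *box* below is a product of closed, possibly unbounded, intervals.

**Lemma 4.2 (Necessity).** *Let $F\subseteq\mathbb R^k$ be nonempty, compact and convex. Suppose that $F\cap B$ contains its own $\lambda$-point for every box $B$ that meets $F$. Then $F$ is the solution set of a system of $\lambda$-admissible inequalities.*

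**Proof:** Let $z\notin F$. Among the inequalities $a\cdot x\le b$ that hold on $F$ and fail at $z$, choose one whose support $S$ has the smallest size $\nu\ge1$. It suffices to show that this inequality is $\lambda$-admissible.

Put $\sigma_i=\operatorname{sgn}a_i$ and $\pi(x)=(\sigma_ix_i)_{i\in S}$. The set $D=\pi(F)-\mathbb R_{\ge0}^S$ is closed, convex and full-dimensional, and it excludes $\pi(z)$.

A full-dimensional closed convex set is the intersection of its supporting halfspaces at those boundary points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8). Hence $D$ has such a point $y^\circ$ whose outer normal $c$ satisfies $c\cdot\pi(z)>c\cdot y^\circ$. We have $c\ge0$ because $D$ is closed downward. The minimality of $S$ then forces $c_i>0$ for all $i\in S$.

By uniqueness of the supporting hyperplane, the tangent cone of $D$ at $y^\circ$ is $\{u:c\cdot u\le0\}$. Thus, whenever $c\cdot u<0$, we have $y^\circ+\tau u\in D$ for all small $\tau>0$.

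Fix $\eta\in(0,1)$. For $i\in S$, define $u^i$ by

$$u^i_i=\frac{\nu-1-\eta}{c_i},\qquad u^i_j=-\frac1{c_j}\quad(j\ne i).$$

Then $c\cdot u^i=-\eta$. For some $\tau>0$ there are therefore points $x^i\in F$ with $\pi(x^i)\ge y^\circ+\tau u^i$ for every $i\in S$. All these points lie in the box

$$B=\{x:\sigma_jx_j\ge y_j^\circ-\tau/c_j\text{ for all }j\in S\}.$$

On $F\cap B$, the quantity $\sigma_ix_i$ has minimum at least $y_i^\circ-\tau/c_i$ and maximum at least $y_i^\circ+\tau(\nu-1-\eta)/c_i$.

The $\lambda$-point $\bar x$ of $F\cap B$ gives this maximum the weight $t_i$, where $t_i=1-\lambda$ if $\sigma_i=1$ and $t_i=\lambda$ otherwise. Since $\bar x\in F$,

$$0\ge c\cdot(\pi(\bar x)-y^\circ)\ge\tau\Big((\nu-\eta)\sum_{i\in S}t_i-\nu\Big).$$

Dividing by $\tau$ and letting $\eta\to0$ gives $\sum_it_i\le1$, which is admissibility. ∎

### 4.2. Proof of the Classification

**Proof of Theorem 4.1:** *Sufficiency.* Let $f$ solve (CP2). By the subdifferential sum rule, there are $y^e\in\partial\psi_e(f_e)$ such that each $f_u$ minimizes

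$$\tilde\ell_u(t):=\ell_u(t)+t\sum_{e\ni u}w_ey_u^e$$

over the values allowed at $u$. The objective at any vector $g$ equals

$$\sum_ew_e\big(\psi_e(g_e)-y^e\cdot g_e\big)+\sum_u\tilde\ell_u(g_u),$$

and $f$ minimizes each term separately. A feasible $g$ is therefore optimal exactly when it also minimizes each term. This means that each $g_e$ lies in a fixed face of $\psi_e$ and each $g_u$ lies in a fixed interval.

Inequalities in one variable are always admissible. If the faces have $\lambda$-admissible descriptions, then so does the optimal set, and Lemma 4.1 shows that it contains its $\lambda$-point.

*Necessity.* Let $F$ be the face of $\psi\in\Gamma$ defined by $y$, and let the box $B=\prod_iB_i$ meet $F$. Take one edge with potential $\psi$ and unit weight, no labels, and losses $\ell_i(t)=-y_it+\operatorname{dist}(t,B_i)$. The optimal set is $F\cap B$. If $\lambda\in\Lambda(\Gamma)$, Lemma 4.2 therefore applies to $F$.

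*The possible sets.* The inequalities chosen in the proof of Lemma 4.2 describe $F$ and do not depend on $\lambda$. Hence $\Lambda(\Gamma)$ consists of the $\lambda$ for which all these inequalities, over all faces, are admissible. It is thus an intersection of sets from the following table.

| Type | Admissible $\lambda$ |
|---|---|
| $(1,1)$ | $[0,1]$ |
| $(k,0)$, $k\ge1$ | $[1-\frac1k,1]$ |
| $(0,k)$, $k\ge1$ | $[0,\frac1k]$ |
| $(k,1)$, $k\ge2$ | $\{1\}$ |
| $(1,k)$, $k\ge2$ | $\{0\}$ |
| $(\alpha,\beta)$, $\alpha,\beta\ge2$ | $\emptyset$ |

Every such intersection appears in the stated list.

*Realization.* For $a\in\{-1,+1\}^k$, let

$$\psi_a(x)=([a\cdot x]^+)^2\,(4k+\|x\|_2^2)\qquad\text{on the ball }3\|x\|_2^2<4k .$$

This function is continuously differentiable and vanishes where $a\cdot x\le0$. Where $s=a\cdot x>0$, its second derivative in a direction $u\ne0$ is

$$2(a\cdot u)^2(4k+\|x\|_2^2)+8s(a\cdot u)(x\cdot u)+2s^2\|u\|_2^2 .$$

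This is positive, because $|x\cdot u|\le\|x\|_2\|u\|_2$ and $64\|x\|_2^2<16(4k+\|x\|_2^2)$. Thus $\psi_a$ is convex, and any face that contains a point with $a\cdot x>0$ is a singleton.

On every other face the gradient vanishes, so its points maximize $y\cdot x$ over the cube. Such a face is a box intersected with $\{a\cdot x\le0\}$. Hence $\lambda\in\Lambda(\{\psi_a\})$ whenever the type of $a$ is $\lambda$-admissible.

Conversely, the face for $y=0$ excludes $z=a/k$. For each $i$, it contains the point obtained by subtracting $a_i$ from the $i$-th coordinate of $z$. Every inequality separating $z$ from this face therefore has the same signs as $a$.

So the potentials $\psi_a$ realize every row of the table. The family $\{\psi_{(1,1)},\psi_{(-1,-1)}\}$ realizes $\{\frac12\}$. ∎

The classification shows that prediction by midpoints remains valid well beyond directed hypergraphs. In particular, an edge may mix similarity with dissimilarity.

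**Corollary 4.1 (Signed Hyperedges).** *Let $\Gamma$ consist of potentials*

$$\psi(x)=\Big(\big[\max_j\,(a_jx_{u_j}+b_jx_{v_j}+c_j)\big]^+\Big)^r,\qquad r>1,$$

*where the maximum has finitely many terms. Then $\frac12\in\Lambda(\Gamma)$. If $a_jb_j\le0$ in every term, then $\Lambda(\Gamma)=[0,1]$.*

**Proof:** By the strict convexity of $t\mapsto t^r$, the bracketed quantity $[\,\cdot\,]^+$ has a constant value $d$ on each face. The face is then the set of maximizers of $y\cdot x$ on the polytope

$$\{x\in[-1,1]^k:a_jx_{u_j}+b_jx_{v_j}+c_j\le d\text{ for all }j\}.$$

It is obtained by turning some of the defining inequalities into equations. All resulting inequalities have at most two variables, so they are $\frac12$-admissible. If $a_jb_j\le0$ throughout, they have one variable or type $(1,1)$, so they are admissible for every $\lambda$. ∎

## References

Bodirsky, M. and Mamino, M. A polynomial-time algorithm for median-closed semilinear constraints. arXiv:1808.10068, 2018.

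Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Braverman, M., Garg, S., and Zamir, O. Tight space complexity of the coin problem. In *FOCS*, 2021.

Caffarelli, L., Fabes, E., and Kenig, C. Completely singular elliptic-harmonic measures. *Indiana University Mathematics Journal*, 30, 1981.

Cohen, E. and Megiddo, N. Improved algorithms for linear inequalities with two variables per inequality. *SIAM Journal on Computing*, 23, 1994.

Cottle, R. W. and Veinott, A. F. Polyhedral sets having a least element. *Mathematical Programming*, 3, 1972.

Ding, J. and Peres, Y. Sensitivity of mixing times. arXiv:1304.0244, 2013.

Fefferman, R., Kenig, C., and Pipher, J. The theory of weights and the Dirichlet problem for elliptic equations. *Annals of Mathematics*, 134, 1991.

Fujii, K., Soma, T., and Yoshida, Y. Polynomial-time algorithms for submodular Laplacian systems. arXiv:1803.10923, 2018.

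Goldberg, A. B., Zhu, X., and Wright, S. Dissimilarity in graph-based semi-supervised classification. In *AISTATS*, 2007.

Guha, S. Random cut forests, games and diffusion over approximately nested anisotropic local geometry. arXiv:2611.19548, 2026.

Hein, M., Setzer, S., Jost, L., and Rangapuram, S. S. The total variation on hypergraphs: learning on hypergraphs revisited. In *NIPS*, 2013.

Lawler, E. L. Cutsets and partitions of hypergraphs. *Networks*, 3, 1973.

Li, P., He, N., and Milenkovic, O. Quadratic decomposable submodular function minimization: theory and practice. *Journal of Machine Learning Research*, 21, 2020.

McShane, E. J. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

O'Cinneide, C. A. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

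Shi, K. and Burger, M. Hypergraph $p$-Laplacian equations for data interpolation and semi-supervised learning. arXiv:2411.12601, 2024.

Veinott, A. F. Representation of general and polyhedral subsemilattices and sublattices of product spaces. *Linear Algebra and its Applications*, 114/115, 1989.

Yoshida, Y. Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651, 2026.

Zhang, C., Hu, S., Tang, Z. G., and Chan, T-H. H. Re-revisiting learning on hypergraphs: confidence interval and subgradient method. In *ICML*, PMLR 70, pp. 4026–4034, 2017.

Zhang, C., Hu, S., Tang, Z. G., and Chan, T-H. H. Re-revisiting learning on hypergraphs: confidence interval, subgradient method, and extension to multiclass. *IEEE Transactions on Knowledge and Data Engineering*, 32, 2020.
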